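# Proper Learning of Shapes of Rectangles in the Discretized Plane: Fractional Exponents and Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Ameur learn unions of two rectangles by sorting them into *shapes*, each defined by inequalities between the sides. We ask how many equivalence queries a fixed shape, with any number of rectangles, can require when it is properly learned over the domain $[0,n-1]^2$. We show that a broad family of extremal problems can be encoded in shapes, up to a constant factor and an additive $O(n\log n)$. It follows that for every rational $\alpha\in[1,2]$ some shape requires $\Theta(n^\alpha)$ queries, and that some shape requires $n^{3/2-o(1)}$ but $o(n^{3/2})$ queries. Using a theorem of Yashfe, we also show that no algorithm decides whether a given shape can be learned with $O(n^{2-\varepsilon})$ queries for some $\varepsilon>0$. Exponents strictly between 0 and 1 do not occur. All bounds concern the number of queries, not running time.

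## 1 Introduction

We work in Angluin's model of learning with equivalence queries [1]. A teacher holds a target from a class $\mathcal C$ of subsets of a finite domain.

(i) In each round the learner proposes a hypothesis. Learning is *proper*, which means that the hypothesis must belong to $\mathcal C$.

(ii) The teacher answers "YES" if the hypothesis is the target. Otherwise the teacher returns a point on which the two differ. This *counterexample* is *positive* if it lies in the target and *negative* if it does not.

(iii) The *learning complexity* $LC(\mathcal C)$ is the least number of queries, the last one included, with which a deterministic learner can always obtain "YES".

We write $[a,b]=\{a,\dots,b\}$, which is empty if $a>b$. Chen and Ameur [11] proved that unions of two rectangles over $[0,n-1]^2$ are properly learnable with $O(\log^2 n)$ queries. They divide the unions into separable, S1-shape, S2-shape and X-shape unions, and give a learner for each kind. Each kind is defined by comparing sides. For instance, $[a_1,b_1]\times[c_1,d_1]$ and $[a_2,b_2]\times[c_2,d_2]$ form an X-shape if
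$$a_2<a_1\le b_1<b_2\quad\text{and}\quad c_1<c_2\le d_2<d_1 .$$

The same language describes any number of rectangles. A *shape* $\Phi$ with $k$ rectangles is a Boolean combination of comparisons ($<$ or $=$), each between two of $a_1,b_1,\dots,a_k,b_k$ or between two of $c_1,d_1,\dots,c_k,d_k$. It defines the concept class
$$\Phi_n=\Big\{\bigcup_{i=1}^k[a_i,b_i]\times[c_i,d_i]\ :\ \text{the coordinates lie in }[0,n-1]\text{ and satisfy }\Phi\Big\}.$$
Throughout, the shape is fixed, $n$ grows, and hidden constants depend on the shape. Our question is the following.

*What can the learning complexity of a shape be?*

With arbitrary hypotheses, the halving algorithm [18] learns every shape with $O(\log n)$ queries. A proper learner needs at most $n^2+1$. A shape has no arithmetic and no numerical constants, and all its coordinates range over the same $n$ values. One might therefore expect only integer powers of $n$, up to logarithms, and a finite procedure for finding the power. Both expectations are false.

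Our main result, Theorem 4.4, concerns a family of extremal problems about tables, which we call *schemes*. From any scheme with extremal function $J$ we construct a shape with
$$\Omega(J(n))\le LC(\Phi_n)\le 2J(n)+O(n\log n).$$
It has the following consequences.

1. For every rational $\alpha\in[1,2]$, some shape has complexity $\Theta(n^\alpha)$ (Theorem 5.1).
2. Some shape has complexity $o(n^{3/2})$ and at least $n^{3/2}e^{-O(\sqrt{\log n})}$. Thus a polynomial complexity need not be of the form $\Theta(n^\alpha)$ (Theorem 5.3).
3. It is undecidable whether a given shape has complexity $O(n^{2-\varepsilon})$ for some $\varepsilon>0$ (Theorem 5.4). This consequence, and no other, uses Yashfe's theorem [21].

To complete the list of rational exponents, we check that every shape has complexity $O(\log n)$ or $\Omega(n)$ (Theorem 5.5). The shapes that we construct use many rectangles, and their definitions contain disjunctions.

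Section 2 reviews earlier work. Section 3 constructs the shapes and establishes their structure, and Section 4 determines their learning complexity. Section 5 derives the consequences, and Section 6 poses three problems.

## 2 Previous Results

Chen and Maass [12] properly learn one box in dimension $d$ with $O(d^2\log n)$ queries. Maass and Turán [19] asked whether $O(\log n)$ queries suffice for two rectangles in the plane, and Chen and Ameur [11] obtained $O(\log^2n)$. If larger hypotheses are allowed, unions of boxes in fixed dimension are efficiently learnable [7]. We know of no earlier study of the range of complexities of shapes.

Angluin [2] introduced approximate fingerprints to prove lower bounds for equivalence queries. Our teacher follows her strategy of eliminating few targets with each answer. Balcázar, Castro, Guijarro and Simon [5] showed that $LC(\mathcal C)$ is determined, up to a factor $O(\log|\mathcal C|)$, by the strong consistency dimension, a Helly number of the class. Chase and Freitag [10] and Hanneke, Livni and Moran [17] gave bounds in terms of this number and the Littlestone dimension. These theorems do not say how the number can grow for a geometric class. Caro [8] proved that learnability is undecidable for classes presented by computer programs. Here a class is presented by a finite Boolean combination of order comparisons.

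Our schemes come from database theory. Atserias, Grohe and Marx [3] determined the largest size of a join of relations of given sizes. Gottlob, Lee, Valiant and Valiant [16] and Gogacz and Toruńczyk [15] studied this problem under functional dependencies and related it to entropy. Gadouleau [14] obtained rational values in a related entropy problem from network coding. The passage from random variables to tables in Theorem 5.4 is the type-class construction of Chan and Yeung [9]. Our contribution is the passage from tables to proper learning of planar shapes.

We use four results without proof.

**Shearer's inequality** [13]. If each coordinate of a finite random vector $w$ lies in at least $\mu$ of the sets $A_1,\dots,A_s$, then $\mu H(w)\le\sum_jH(w[A_j])$. Here $H$ is entropy and $w[A]$ is the restriction of $w$ to $A$.

**The theorem of Ruzsa and Szemerédi** [20]. A system of triples on $x$ points in which no six points contain three triples has $o(x^2)$ triples.

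**Behrend's theorem** [6]. Some subset of $[1,x]$ of size $xe^{-O(\sqrt{\log x})}$ contains no nontrivial three-term arithmetic progression.

**Yashfe's theorem** [21, Theorem 1]. Call a function $h$ on the subsets of a finite set $E$ *almost entropic* if, for every $\varepsilon>0$, there are random variables $(X_i)_{i\in E}$ on a finite probability space with $|H(X_I)-h(I)|<\varepsilon$ for all $I\subseteq E$. No algorithm decides whether a given integer-valued $h$ is almost entropic.

## 3 Structural Properties of Comb Shapes

A *table* with *attributes* $1,\dots,p$ is a finite set $T\subseteq\mathbb N^p$. Its elements are *records*, and $T[S]=\{w[S]:w\in T\}$. A *pattern* $\psi(w^1,\dots,w^t)$, with $t\ge2$, is a Boolean combination of comparisons, each between two entries of the same attribute. A table *avoids* $\psi$ if no $t$ of its records, with repetitions allowed, satisfy $\psi$.

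A *scheme* $Q$ consists of a pattern $\psi$ and sets $S_1,\dots,S_s\subseteq[1,p]$, where $s\ge2$ and $S_1\cup S_2=[1,p]$. A table $T$ is *$n$-admissible* if

1. $|T[S_j]|\le n$ for every $j$;
2. $T$ contains every $w$ such that $w[S_j]\in T[S_j]$ for all $j$;
3. $T$ avoids $\psi$.

Let $J_Q(n)$ be the largest size of an $n$-admissible table. Since $S_1$ and $S_2$ cover the attributes, $J_Q(n)\le n^2$.

**Lemma 3.1.** *For every positive integer $c$, $J_Q(n)\le c^sJ_Q(\lceil n/c\rceil)$.*

**Proof.** Let $T$ be $n$-admissible, and split each $T[S_j]$ into $c$ parts of size at most $\lceil n/c\rceil$. Choose one part for each $j$, and keep the records whose projections lie in the chosen parts. The resulting $c^s$ tables are $\lceil n/c\rceil$-admissible and cover $T$. □

We now turn $Q$ into a shape. Put
$$P=p+2s,\qquad S_j^+=S_j\cup\{p+j,\ p+s+j\}.$$
A system of *rails* is a list of rows $y_0<y_1<\dots<y_P$ of the grid. *Zone* $i$ consists of the rows strictly between $y_{i-1}$ and $y_i$.

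A *comb* $\kappa$ on these rails consists of columns $u_1,u_1',\dots,u_s,u_s'$ and of one row $v_i$ in each zone $i$. For every $j$ and every $i\in S_j^+$, it has a *lower tooth* and an *upper tooth*,
$$\{u_j\}\times[y_{i-1},v_i]\qquad\text{and}\qquad\{u_j'\}\times[v_i,y_i].$$
We write $K(\kappa)$ for the union of the teeth. The *dot* of the comb is the point $z(\kappa)=(u_1,v_{p+2})$, and its *record* is $v(\kappa)=(v_1,\dots,v_p)$.

Combs $\kappa^1,\dots,\kappa^t$ on the same rails, not necessarily distinct, form a *clash* if at least one of the following holds.

(a) Their records satisfy $\psi$.

(b) For some $j$, the combs $\kappa^1$ and $\kappa^2$ have the same $u_j$, but their records differ on $S_j$.

(c) The combs $\kappa^1$ and $\kappa^2$ are different but have the same record.

Let $g=2\sum_j|S_j^+|$ be the number of teeth of a comb, and set
$$r=(t+1)g+1,\qquad R=2r+1,\qquad N=(P+1)R,\qquad k=N+r.$$
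A *frame* is a list of $N$ points, not necessarily distinct, with $R$ of them on each rail. The *comb shape* $\Phi(Q)$ describes three kinds of concepts.

**Kind I.** Unions of fewer than $N$ vertical segments, the empty set included.

**Kind II.** Sets $F\cup K(\kappa)\cup\{z(\kappa)\}$, where $F$ is a frame and $\kappa$ is a comb on the same rails.

**Kind III.** Sets $F\cup K(\kappa)\cup K(\kappa^1)\cup\dots\cup K(\kappa^t)$, with or without the dot $z(\kappa)$. Here the frame and all the combs share their rails, and $\kappa^1,\dots,\kappa^t$ form a clash.

Every concept is a union of at most $k$ vertical segments, where a point counts as a segment. Every condition above compares two horizontal or two vertical coordinates, and unused rectangles can be required to be empty. Hence $\Phi(Q)$ is a shape with $k$ rectangles, computable from $Q$. In Kinds II and III, the teeth and the dot account for at most $r$ segments.

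The idea is that teeth are cheap to learn, because they stand on the rails. The dot is expensive, because a wrong guess may exclude only one position. Once the frame is required, the learner can leave out the dot only by exhibiting a clash.

Given rails and a set $U$ of points, let $\mathcal K(U)$ be the set of combs $\kappa$ with $K(\kappa)\subseteq U$. The next two lemmas show that clash-free sets of this form correspond to admissible tables.

**Lemma 3.2.** *If $U\subseteq[0,n-1]^2$ and $\mathcal K(U)$ contains no clash, then $|\mathcal K(U)|\le J_Q(n)$.*

**Proof.** Let $T$ be the set of records of the combs in $\mathcal K(U)$. Since (c) never holds, $|T|=|\mathcal K(U)|$. Since (b) never holds, $u_j$ determines the projection on $S_j$, so $|T[S_j]|\le n$. Since (a) never holds, $T$ avoids $\psi$.

Suppose that $w[S_j]\in T[S_j]$ for every $j$. For each $j$, choose a comb in $\mathcal K(U)$ whose record agrees with $w$ on $S_j$, and take from it $u_j,u_j',v_{p+j},v_{p+s+j}$. Together with $w$, these values define a comb, and each of its teeth is a tooth of a chosen comb. Hence $w\in T$, and $T$ is $n$-admissible. □

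**Lemma 3.3.** *Let $m\ge1$ and $n\ge P(m+3)+N$. There are rails, a frame $F$ meeting $N$ different columns, and a set $W$ with $F\subseteq W\subseteq[0,n-1]^2$, such that*

1. *$\mathcal K(W)$ has $J_Q(m)$ members and contains no clash;*
2. *the dots of these combs are distinct and lie outside $W$.*

**Proof.** Take an $m$-admissible table $T$ of size $J_Q(m)$. Each attribute takes at most $m$ values. After renaming them in an order-preserving way, we may assume that $T\subseteq[1,m]^p$.

Put $y_i=i(m+3)$, and number the elements of each $T[S_j]$ from 1. Extend element number $a$ to a vector $e^{j,a}$ indexed by $S_j^+$, by setting
$$e^{j,a}_{p+j}=a,\qquad e^{j,a}_{p+s+j}=m+1-a.$$
For $i\in S_j^+$, define the height
$$\eta_i^{j,a}=y_{i-1}+1+e_i^{j,a}\in[y_{i-1}+2,\ y_i-2].$$
Reserve two columns $\ell(j,a)$ and $\ell'(j,a)$ for each pair $(j,a)$, and $N$ further columns for the points of $F$. This uses at most $2sm+N\le n$ columns. Let $W$ consist of $F$ and the segments
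$$\{\ell(j,a)\}\times[y_{i-1},\eta_i^{j,a}],\qquad\{\ell'(j,a)\}\times[\eta_i^{j,a},y_i]\qquad(i\in S_j^+).$$

For $w\in T$, let $a_j$ be the number of $w[S_j]$. Define a comb $\kappa_w$ by $u_j=\ell(j,a_j)$, $u_j'=\ell'(j,a_j)$, and $v_i=\eta_i^{j,a_j}$ for $i\in S_j^+$. These prescriptions agree where the sets $S_j$ overlap, and $\kappa_w\in\mathcal K(W)$.

Conversely, let $\kappa\in\mathcal K(W)$ and fix $j$. On the lowest row of zone $p+j$, the set $W$ meets only the columns $\ell(j,\cdot)$. On the highest row of that zone, it meets only the columns $\ell'(j,\cdot)$. Thus $u_j=\ell(j,a)$ and $u_j'=\ell'(j,a')$ for some $a,a'$. The teeth of $\kappa$ lie in $W$, so
$$\eta_i^{j,a'}\le v_i\le\eta_i^{j,a}\qquad\text{for all }i\in S_j^+.$$
Taking $i=p+j$ gives $a'\le a$, and taking $i=p+s+j$ gives $a\le a'$. Hence $a=a'$, and $v_i=\eta_i^{j,a}$ throughout $S_j^+$.

Define $w$ by $w_i=v_i-y_{i-1}-1$ for $i\in[1,p]$. We have shown that $w[S_j]\in T[S_j]$ for every $j$. By admissibility $w\in T$, and $\kappa=\kappa_w$.

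Thus $\mathcal K(W)=\{\kappa_w:w\in T\}$. Condition (a) never holds among these combs, because $T$ avoids $\psi$. Conditions (b) and (c) never hold, by construction.

The dot of $\kappa_w$ lies in column $\ell(1,a_1)$ and in zone $p+2$. Since $p+2\notin S_1^+$, it lies outside $W$. It determines $a_1$ and $a_2$, and these determine $w$ because $S_1\cup S_2=[1,p]$. □

**Lemma 3.4.** *With $F$ and $W$ as in Lemma 3.3, no $C\in\Phi(Q)_n$ satisfies $F\subseteq C\subseteq W$.*

**Proof.** Suppose that $C$ does. It meets at least $N$ columns, so it is not of Kind I. Fix a description of $C$ of Kind II or III.

Each row $y_i$ contains $R>r$ points of $F$ in different columns, while the teeth and the dot of $C$ occupy at most $r$ columns. So one of these points is a frame point of $C$, and $y_i$ is a rail of $C$. Both systems have $P+1$ rails, so they coincide.

All combs in the description of $C$ now belong to $\mathcal K(W)$. Kind III is impossible because $\mathcal K(W)$ contains no clash. Kind II is impossible because the dot would lie outside $W$. □

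## 4 Learning Comb Shapes Using Equivalence Queries

**Lemma 4.1.** *If $m\ge1$ and $n\ge P(m+3)+N$, then $LC(\Phi(Q)_n)\ge J_Q(m)$.*

**Proof.** Take $F$ and $W$ from Lemma 3.3, and consider the $J_Q(m)$ targets
$$F\cup K(\kappa)\cup\{z(\kappa)\},\qquad\kappa\in\mathcal K(W).$$
If a hypothesis misses a point of $F$, the teacher returns that point as a positive counterexample. This agrees with all the targets. Otherwise, by Lemma 3.4, the hypothesis contains a point outside $W$, and the teacher returns it as a negative counterexample. This excludes at most one target, since the dots are distinct. After $J_Q(m)-1$ such answers, some target is still consistent with all of them. □

The learner is not told the rails, so it must find them first.

**Lemma 4.2.** *With $O(n)$ queries, a proper learner can either identify the target, or find rails on which the target has a description of Kind II or III.*

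**Proof.** Put two known positive points in the same *group* if they lie in the same column with no known negative point between them. While there are fewer than $N$ groups, ask the union of the vertical segments spanned by the groups.

This hypothesis is of Kind I and agrees with all earlier answers. Thus each counterexample is new, and it lies in a column that meets the target. There are at most $kn$ such points.

Each counterexample adds at most one group. If the learner does not receive "YES", it therefore reaches exactly $N$ groups. Choose one representative from each. No vertical segment inside the target contains two representatives, so the target is not of Kind I.

Fix a description of the target of Kind II or III. At most $r$ representatives lie on the teeth or the dot, so at least $N-r$ are frame points. Each rail has at most $R$ frame points. Hence each rail contains at least $N-r-PR=r+1$ representatives, while any other row contains at most $r$. This identifies the rails. □

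**Lemma 4.3.** *Once such rails are known, the target can be properly learned with $2J_Q(n)+O(n\log n)$ further queries.*

**Proof.** Let $Y$ be the set of the $(P+1)n$ points on the rails. The *body* of a concept $C$ is $C\setminus Y$. A *candidate* is a concept that has a description of Kind II or III on these rails and agrees with all answers so far. Let $V$ be the set of bodies of candidates. It never grows, it always contains the body of the target, and $|V|\le n^{4k}$.

Every hypothesis below will agree with all known labels on $Y$. Consequently, at most $(P+1)n$ counterexamples in total lie in $Y$.

**Part 1: Finding typical candidates.** At the start of each round, choose for each body in $V$ one candidate with that body, together with a description. Put
$$\delta=\frac1{4(P+k)n}.$$
A point outside $Y$ is *rare* if it belongs to fewer than $\delta|V|$ bodies. It is *common* if it is missing from fewer than $\delta|V|$ bodies. No point is both. A chosen candidate is *typical* if it contains every common point and none of its teeth contains a rare point.

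We claim that at least $|V|/2$ chosen candidates are typical. Each body has at most $kn$ points, and each common point belongs to more than half of the bodies. So there are at most $2kn$ common points, and at most $2kn\delta|V|$ bodies miss one of them.

Next fix a column and a zone. A lower tooth there that contains a rare point contains the lowest rare point of that column in that zone. Likewise, an upper tooth that contains a rare point contains the highest one. Hence at most $2Pn\delta|V|$ chosen candidates have a tooth with a rare point. The two bounds add up to $|V|/2$, which proves the claim.

**Part 2: Choosing a hypothesis.** Let $U$ be the union of the teeth of all typical candidates. It contains no rare point and no known negative point. The learner proceeds as follows.

> If some typical candidate is described as Kind III, ask that candidate, leaving out its dot if the dot is rare.
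>
> Otherwise, if $\mathcal K(U)$ contains a clash, take any typical candidate and add the teeth of the clash. Leave out the dot if it is rare, and ask the resulting concept.
>
> If neither case applies, go to Part 3.

In both cases the hypothesis is of Kind III. It agrees with the known labels on $Y$, contains every common point, and contains no rare point.

Consider a counterexample outside $Y$. If it is negative, it is not rare, and if it is positive, it is not common. Either way, it removes at least $\delta|V|$ bodies from $V$. Therefore Part 2 receives at most $\delta^{-1}\ln n^{4k}=O(n\log n)$ counterexamples outside $Y$.

**Part 3: Trying the remaining bodies.** Now every typical candidate is of Kind II, so its body is determined by one comb in $\mathcal K(U)$. Moreover, $\mathcal K(U)$ contains no clash. By Part 1 and Lemma 3.2,
$$|V|\le2|\mathcal K(U)|\le2J_Q(n).$$
From here on, the learner asks any current candidate. A counterexample outside $Y$ removes the body of that candidate from $V$, so there are fewer than $2J_Q(n)$ such counterexamples. □

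**Theorem 4.4.** *From any scheme $Q$ one can compute a shape $\Phi=\Phi(Q)$ such that, for all sufficiently large $n$,*
$$(2P)^{-s}J_Q(n)\ \le\ LC(\Phi_n)\ \le\ 2J_Q(n)+O(n\log n).$$
*In particular, $LC(\Phi_n)=\Theta(J_Q(n))$ whenever $J_Q(n)=\Omega(n\log n)$.*

**Proof.** For large $n$, Lemma 4.1 applies with $m=\lceil n/(2P)\rceil$, and Lemma 3.1 then gives the lower bound. Lemmas 4.2 and 4.3 give the upper bound. □

## 5 The Learning Complexities of Shapes

**Theorem 5.1.** *For every rational $\alpha\in[1,2]$ there is a shape $\Phi$ with $LC(\Phi_n)=\Theta(n^\alpha)$.*

**Proof.** For $\alpha=1$, take the shape "the empty set, or two different points in one row". The learner asks $\emptyset$, receives a point, and tries its $n-1$ possible partners. Conversely, a teacher who fixes one positive point can reject its partners one at a time.

Now let $\alpha=p/q$ with $q<p\le2q$. Take all $q$-element subsets of $[1,p]$ as the sets of the scheme, with $S_1=[1,q]$ and $S_2=[p-q+1,p]$. Let $\psi$ be always false. Shearer's inequality, applied to a uniformly random record of an $n$-admissible table $T$, gives
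$$\binom{p-1}{q-1}\log|T|\le\binom pq\log n.$$
Hence $|T|\le n^{p/q}$. The table $[1,\lfloor n^{1/q}\rfloor]^p$ is $n$-admissible, so $J_Q(n)=\Theta(n^\alpha)$. Apply Theorem 4.4. □

Problems of Turán type also give shapes. For a pattern $\psi$ on $q$ attributes, let $\mathrm{ex}_\psi(x)$ be the largest size of a table in $[1,x]^q$ that avoids $\psi$.

**Lemma 5.2.** *If $\mathrm{ex}_\psi(1)=1$, there is a scheme $Q$ with $J_Q(n)=\Theta(nM(n))$, where*
$$M(n)=\max_{x\ge1}\frac{\min\{n,\mathrm{ex}_\psi(x)\}}x .$$

**Proof.** Use the attributes $[1,q+1]$, and apply $\psi$ to the first $q$ of them. Take $S_1=[1,q]$, $S_2=\{q+1\}$, and $S_{2+i}=\{i,q+1\}$ for $i\in[1,q]$.

Let $T$ be $n$-admissible. For each value $d$ of the last attribute, let $T_d$ be the set of $w$ with $(w,d)\in T$. Let $x_d$ be the largest number of values taken by one attribute in $T_d$. Then
$$|T_d|\le\min\{n,\mathrm{ex}_\psi(x_d)\}\le M(n)x_d,\qquad\sum_dx_d\le\sum_{i=1}^q|T[S_{2+i}]|\le qn .$$
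Hence $|T|\le qnM(n)$.

Conversely, the term $x=1$ in $M(n)$ equals 1, so the maximum is attained at some $x\le n$. Take $T_0\subseteq[1,x]^q$ avoiding $\psi$, with $\min\{n,\mathrm{ex}_\psi(x)\}$ records. The table $T_0\times[1,\lfloor n/x\rfloor]$ is $n$-admissible and has at least $nM(n)/2$ records. □

In particular, if $\mathrm{ex}_\psi(x)=\Theta(x^\beta)$ with $\beta>1$, then some shape has complexity $\Theta(n^{2-1/\beta})$. Containing a fixed bipartite graph is a pattern on two attributes, so Zarankiewicz problems are special cases.

**Theorem 5.3.** *There is a shape $\Phi$ with*
$$n^{3/2}e^{-O(\sqrt{\log n})}\le LC(\Phi_n)=o(n^{3/2}).$$

**Proof.** Let $q=3$, and let $\psi$ forbid two configurations:

- two records that agree in exactly two attributes;
- three distinct records of the form $(a,b,\cdot)$, $(a,\cdot,c)$, $(\cdot,b,c)$.

A table in $[1,x]^3$ that avoids $\psi$ is a triple system on $3x$ points in which no six points contain three triples. Hence $\mathrm{ex}_\psi(x)=o(x^2)$.

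If $A\subseteq[1,\lfloor x/3\rfloor]$ has no nontrivial three-term progression, the records $(i,i+a,i+2a)$ with $i\in[1,\lfloor x/3\rfloor]$ and $a\in A$ avoid $\psi$. Behrend's theorem therefore gives $\mathrm{ex}_\psi(x)\ge x^2e^{-O(\sqrt{\log x})}$. Taking $x=\lfloor\sqrt n\rfloor$, we obtain $M(n)\ge\sqrt n\,e^{-O(\sqrt{\log n})}$.

For the upper bound, fix $\varepsilon>0$ and choose $c$ with $\mathrm{ex}_\psi(x)\le\varepsilon^2x^2+cx$ for all $x$. The terms of $M(n)$ with $x\le\sqrt n/\varepsilon$ are at most $\varepsilon\sqrt n+c$. The other terms are at most $n/x\le\varepsilon\sqrt n$. So $M(n)=o(\sqrt n)$. Apply Lemma 5.2 and Theorem 4.4. □

**Theorem 5.4.** *No algorithm decides, given a shape $\Phi$, whether $LC(\Phi_n)=O(n^{2-\varepsilon})$ for some $\varepsilon>0$.*

**Proof.** We reduce from the problem in Yashfe's theorem. Logarithms are to base 2. Let $h$ be an integer-valued function on the subsets of $E$, and put $\rho=h(E)$. We may assume that $\rho\ge1$ and $0=h(\emptyset)\le h(I)\le\rho$ for all $I$. In every other case, $h$ is almost entropic exactly when it is identically zero.

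The attributes of our scheme $Q$ are the elements of $E$, one new attribute $c_I$ for each $I\subseteq E$, and a set $D$ of $\rho$ further attributes. Put
$$S_1=E\cup\{c_I:I\subseteq E\},\qquad S_2=D.$$
The remaining sets of the scheme are, for all $I\subseteq E$ and $D'\subseteq D$,
$$I\cup D'\ \text{ when }|D'|=\rho-h(I),\qquad\{c_I\}\cup D'\ \text{ when }|D'|=h(I).$$
The pattern forbids two records that agree on some $I\cup\{c_I\}$ but differ on $S_1$. Define
$$\gamma=\limsup_{n\to\infty}\frac{\log J_Q(n)}{\log n}\le2.$$
By Theorem 4.4, $\Phi(Q)$ has complexity $O(n^{2-\varepsilon})$ for some $\varepsilon>0$ if and only if $\gamma<2$. It therefore suffices to prove that $\gamma=2$ if and only if $h$ is almost entropic.

**Suppose that $\gamma=2$.** Along a sequence of values of $n$, take $n$-admissible tables of size $n^{2-o(1)}$, and let $w$ be a uniformly random record. Passing to a subsequence, we may assume that
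$$f(A)=\lim\frac{\rho}{\log n}H(w[A])$$
exists for every set $A$ of attributes. Then $f(S_j)\le\rho$ for every set $S_j$ of the scheme, and $f(S_1\cup D)=2\rho$.

It follows that $f(S_1)=f(D)=\rho$. So the normalized mutual information between $w[S_1]$ and $w[D]$ tends to zero. Mutual information cannot increase on passing to subsets, and hence
$$f(A\cup D')=f(A)+f(D')\qquad(A\subseteq S_1,\ D'\subseteq D).$$
By Shearer's inequality, for each $j\in[0,\rho]$ some $j$-element set $D'\subseteq D$ has $f(D')\ge j$. The remaining sets of the scheme therefore give
$$f(I)\le h(I),\qquad f(\{c_I\})\le\rho-h(I).$$
The attributes $I\cup\{c_I\}$ determine $S_1$, so $\rho=f(S_1)\le f(I)+f(\{c_I\})$. Thus $f(I)=h(I)$ for every $I\subseteq E$.

It remains to remove the normalization. Put $\lambda=\rho/\log n$. Independently of $w$, with probability $1-\lambda$, replace all entries of $w$ simultaneously by a new symbol. For nonempty $I$, the entropy of the entries in $I$ becomes $\lambda H(w[I])$ plus the binary entropy of $\lambda$. This tends to $h(I)$, so $h$ is almost entropic.

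**Suppose that $h$ is almost entropic.** Fix $\varepsilon>0$, and take random variables with $|H(X_I)-h(I)|<\varepsilon$ for all $I$. By continuity we may assume that their joint probabilities are rational. Let $L$ be a large multiple of the denominators.

Consider all sequences of $L$ values of $X_E$ in which every value occurs with frequency exactly equal to its probability. They form a table $T_0$ with attribute set $E$: entry $i$ of a record is the sequence of $i$-th components, coded as an integer.

The projection $T_0[I]$ consists of all sequences with the exact frequencies of $X_I$. By Stirling's formula it has $2^{LH(X_I)+o(L)}$ elements. Permutations of the $L$ positions act transitively on it, so all fibres of the map $T_0\to T_0[I]$ have the same size. For large $L$, therefore,
$$|T_0[I]|\le2^{L(h(I)+2\varepsilon)},\qquad|T_0|\ge2^{L(\rho-2\varepsilon)},$$
and each fibre has at most $2^{L(\rho-h(I)+3\varepsilon)}$ records.

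For each $I$, number the records within each fibre from 1, and store this number in attribute $c_I$. Call the extended table $T_1$, and put $T=T_1\times[1,2^L]^D$.

The table $T$ avoids the pattern, because $I\cup\{c_I\}$ determines the record of $T_1$. It satisfies condition 2 of admissibility, because $T=T[S_1]\times T[S_2]$. Each of its projections on a set of the scheme has at most $n=\lceil2^{L(\rho+3\varepsilon)}\rceil$ elements. Finally, $|T|\ge2^{L(2\rho-2\varepsilon)}$. Letting $L$ grow gives $\gamma\ge(2\rho-2\varepsilon)/(\rho+3\varepsilon)$. Since $\varepsilon$ is arbitrary, $\gamma=2$. □

Finally, we show that the range in Theorem 5.1 cannot be extended downward. The first half of the proof is the argument of [5], in the near-unanimity form familiar from Baker and Pixley [4]. The second half uses the fact that shapes can be stretched.

**Theorem 5.5.** *Every shape has learning complexity $O(\log n)$ or $\Omega(n)$.*

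**Proof.** Let $\Phi$ have $k$ rectangles. Consider a list of $m\ge3$ concepts of $\Phi_n$, with descriptions. A point is *settled* if at least $m-1$ of them give it the same label. The list is *blocked* if no concept of $\Phi_n$ gives every settled point that label.

A blocked list forces $m$ queries. The teacher answers each hypothesis with a settled point that it mislabels, and each answer excludes at most one member of the list.

Suppose instead that no list of length $m$ is blocked. Then every minimal set of examples inconsistent with $\Phi_n$ has fewer than $m$ elements. Otherwise, choose $m$ of its examples, and for each choose a concept that agrees with all the other examples of the set. These concepts form a blocked list.

In this case the learner labels every point on which more than a fraction $1-1/m$ of the remaining targets agree. Any $m-1$ of these labels are consistent with some remaining target, so all of them are consistent with some hypothesis in $\Phi_n$. Each counterexample to this hypothesis removes at least a fraction $1/m$ of the remaining targets. Thus $O(m\log n)$ queries suffice.

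Now mark on each axis the at most $2km$ coordinates used by a list. Call a maximal interval of unmarked coordinates a *run*, and call it *long* if its length is at least $4k+1$.

Replacing a long run by another long run does not affect whether the list is blocked; here we allow non-square grids. Indeed, a hypothesis has at most $2k$ coordinates in the run. They cut it into at most $2k+1$ gaps, at least one of which is nonempty. In the new run we can place these coordinates in the same order, with the same gaps nonempty. The new description satisfies $\Phi$. The possible order relations of a point to the coordinates of the list and of the hypothesis are unchanged.

Call a list *loose* if each axis has a long run, and put $n_m=2km+(2km+1)(4k+1)$. If $n\ge n_m$, every list of length $m$ is loose. Conversely, a loose list of length $m$ can be resized to fit $[0,n-1]^2$ for any $n\ge n_m$: shrink all long runs to length $4k+1$, then enlarge one on each axis.

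If for some $m$ there is no loose blocked list of length $m$, then $LC(\Phi_n)=O(\log n)$. Otherwise, $LC(\Phi_n)\ge m$ whenever $n\ge n_m$. Since $n_m=O(m)$, this gives $LC(\Phi_n)=\Omega(n)$. □

Together, Theorems 5.1 and 5.5 show that the rational $\alpha>0$ for which some shape has complexity $\Theta(n^\alpha)$ are exactly those in $[1,2]$. Theorem 5.5 also turns any $o(n)$ bound for a shape, such as the $O(\log^2n)$ bound of [11], into $O(\log n)$. It does not preserve the running time of the original learner.

## 6 Open Problems

Our shapes use many rectangles, mainly to fix the rails. What is the least $k$ for which a shape with $k$ rectangles has complexity $\Theta(n^\alpha)$ with $\alpha$ not an integer?

The S1-, S2- and X-shapes are each defined by a single conjunction of inequalities, whereas comb shapes use disjunctions. Can a single conjunction have a fractional exponent? Does Theorem 5.4 hold for conjunctions?

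Does Theorem 4.4 have a converse? That is, if a shape has complexity $\Omega(n)$, is its complexity within a polylogarithmic factor of $J_Q(n)$ for some scheme $Q$?
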